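# Block-wise Structure Arises at Every Global Minimizer of ReLU Denoisers on Separated Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. explain memorization and generalization in diffusion models through one block-wise *local* minimizer of a two-layer ReLU denoising autoencoder (DAE). We determine the *global* minimizers. For separated Gaussian mixtures with orthogonal leading subspaces, we prove that: (*i*) every global minimizer has tied, block-wise weights, up to an exponentially small residual and a sampling error; (*ii*) an explicit ranking of eigendirections fixes the ranks of the blocks, even in narrow networks; and (*iii*) the loss grows quadratically away from these solutions on the whole parameter space. For negatively correlated samples, memorization is globally optimal once the weight decay exceeds order $\sigma^3$, where $\sigma$ is the noise level, and this order is sharp. We also treat distant, linearly independent means at arbitrary angles, with arbitrary covariances. There an explicit convex program gives the limit of all global minimizers of wide networks. For covariances orthogonal to the means, it yields a necessary and sufficient condition for the block-wise filters to be optimal.

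## 1 Introduction

Diffusion models [HJA20] are trained by denoising. The unconstrained optimum of their empirical objective reproduces the training set, so any ability to generalize must come from the network and from how it is trained.

Zhang, Li, Li, Shi, Wu, Tao and Qu [ZLL+25] study this in a two-layer ReLU DAE with weight decay. Their main result, Theorem 3.1, concerns tight clusters with negatively correlated means. It states that *some local minimizer* consists of one block of neurons per cluster, up to an exponentially small residual. Each block is a shrunken principal component basis of its cluster. Singleton clusters then give memorization, and well-sampled clusters give generalization.

This leaves open whether a differently organized network has lower loss, and how many neurons each cluster should receive. Convex duality [PE20, SEP+21] can certify global optimality, but only of solutions that extra neurons cannot improve. It therefore does not by itself settle the narrow networks used in [ZLL+25] to model generalization.

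We answer both questions by splitting the loss exactly into a low-rank approximation error and one term per neuron. The first part decides the allocation. The second forces each neuron to serve a single cluster.

**Summary of contributions.**

- **From one local minimizer to all global minimizers.** Theorem 3.1 gives the weights, the block ranks and the optimal value, together with a global error bound.
- **Sharper memorization and generalization results.** We find the order of weight decay at which memorizing weights are optimal (Corollary 3.2). We also remove underparameterization from the generalization result (Corollary 3.3).
- **Beyond negative correlation.** Theorem 4.1 describes wide networks without any sign or orthogonality assumption. It also shows that the condition on overlapping covariances in Theorem 3.1 is necessary, up to its boundary case.

## 2 Problem Setup

### 2.1 The Denoising Objective

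Fix a noise level $\sigma>0$ and a weight decay $\lambda>0$. Write $y=x+\sigma\epsilon$ with $\epsilon\sim\mathcal N(0,I_d)$. A network of width $p$ is a pair $W=(W_2,W_1)$ of $d\times p$ matrices, with columns $a_j$ and $w_j$ respectively:

$$f_W(y)=W_2[W_1^\top y]_+=\sum_{j=1}^p a_j[w_j^\top y]_+,\qquad \|W\|^2=\|W_1\|_F^2+\|W_2\|_F^2 .$$

For a training set $X=(x_1,\dots,x_n)$, we use the loss of [ZLL+25]:

$$\mathcal L_X(W)=\frac1n\sum_{i=1}^n\mathbb E_\epsilon\|f_W(x_i+\sigma\epsilon)-x_i\|^2+\lambda\|W\|^2 .$$

It is continuous and coercive, so global minimizers exist.

### 2.2 Our Theoretical Framework

**Data model.** We compare $X$ with a mixture $\sum_{k=1}^M\rho_k\mathcal N(\mu_k,\Sigma_k)$, where $\rho_k>0$ and $\Sigma_k$ may be singular or zero. Let $\mathcal L$ be the loss when $x$ is drawn from the mixture, and let $\mathbb E_k$ denote expectation given component $k$. Write $\mu_k=m_ku_k$ with $m_k>0$ and $\|u_k\|=1$. Put $\mathcal U=\operatorname{span}(u_1,\dots,u_M)$ and $S_k=\mu_k\mu_k^\top+\Sigma_k$.

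**Discrepancy.** Let $D_X$ be the supremum of $|\frac1n\sum_ih(x_i)-\mathbb Eh(x)|$ over the functions

$$h(x)=\|x\|^2,\qquad h(x)=a^\top x\;\mathbb E_\epsilon[w^\top y]_+,\qquad h(x)=\mathbb E_\epsilon\big([w^\top y]_+[w'^\top y]_+\big),$$

where $a,w,w'$ are unit vectors. Expanding the square and using $\sum_j\|a_j\|\|w_j\|\le\|W\|^2/2$ gives

$$|\mathcal L_X(W)-\mathcal L(W)|\le(1+\|W\|^2/2)^2D_X. \tag{1}$$

If the mixture is the empirical distribution of $X$, with every $\Sigma_k=0$, then $D_X=0$.

**Gains and scores.** Call an eigenpair $(s,e)$ of $S_k$ or $\Sigma_k$ *significant* if $\rho_ks>\lambda$. Its *gain* and *score* are

$$\theta=\frac{s-\lambda/\rho_k}{s+\sigma^2},\qquad g=\rho_k(s+\sigma^2)\theta^2=\frac{(\rho_ks-\lambda)^2}{\rho_k(s+\sigma^2)} .$$

Both increase with $s$. Let $V_k$ be the span of the significant eigenvectors of $\Sigma_k$, and let $P_k$ be the orthogonal projection onto it. Let $\nu^2$ be the smallest significant eigenvalue of any $\Sigma_k$, with $\nu=\infty$ if there is none. Finally, set

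$$m=\min_km_k,\quad \bar m=\max_km_k,\quad \tau^2=\sigma^2+\max_k\|\Sigma_k\|_{\rm op},\quad \kappa=1+\frac{\sigma^2\max_k\rho_k}{\lambda},\quad \varepsilon=\frac{\kappa\tau}{m}.$$

The standard normal density and distribution function are $\varphi$ and $\Phi$.

## 3 Main Theorems

> **Three Regimes at the Global Optimum**
>
> - **Memorization (Section 3.1).** With negatively correlated samples and enough weight decay, every optimal network stores the samples in its columns.
> - **Generalization (Section 3.2).** With many samples, every optimal network stores population statistics, however wide it is.
> - **Hybrid (Section 3.3).** With duplicated samples, both kinds of block appear in every optimal network.

**Definition 3.1 (Separated Mixture).** The mixture is *separated* if $\rho_km_k^2>\lambda$ for all $k$ and the following hold for some $\beta\in[-1,0)$ and $\eta,\zeta\in(0,1]$.

- **(S1)** $\langle u_k,u_\ell\rangle\le\beta$ for $k\ne\ell$, and $\Sigma_k\mu_\ell=0$ for all $k,\ell$.
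- **(S2)** $\Sigma_\ell P_k=0$ for $k\neq\ell$, and $\sum_k\rho_k\Sigma_k(I-P_k)\preceq(1-\eta)\lambda I$.
- **(S3)** With $\chi=\Phi(-\zeta\bar m/\nu)\le\frac12$, we have $\kappa\sigma/m\le|\beta|\zeta/64$ and $\varepsilon^2\le\beta^2\eta\zeta\chi/64$.

Condition (S2) makes the leading subspaces orthogonal but lets the spectral tails overlap. Condition (S3) says that the means are long. In particular, it gives $m>\tau$.

**Allocation of neurons.** The matrices $S_k$ have $p^\star=M+\sum_k\dim V_k$ significant eigenpairs in total. Given $p\ge M$, put $q=\min(p,p^\star)$. *Keep* the $M$ mean directions and the $q-M$ significant covariance eigenpairs of highest score.

If $p\ge p^\star$, set $\omega=1$. If $p<p^\star$, we require linearly independent means and a gap:

$$\omega:=1-g_{\rm out}/g_{\rm in}>0. \tag{2}$$

Here $g_{\rm out}$ is the largest score not kept. The number $g_{\rm in}$ is the minimum of the kept covariance scores and the $M$-th largest eigenvalue of $\sum_kg_ku_ku_k^\top$, where $g_k$ is the score of $u_k$. For sufficiently long means, (2) only excludes a tie at the cutoff.

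The pairs kept from cluster $k$ are the top $p_k$ eigenpairs of $S_k$, for some $p_k\ge1$. Collect their eigenvectors in $U_k$ and their gains in the diagonal matrix $\Theta_k$. Define

$$A_k=U_k\Theta_kU_k^\top,\qquad \mathcal L_p^\star=\mathbb E\|x\|^2-\sum_{\rm kept}g,\qquad \mathcal E(W)=\sum_k\rho_k\mathbb E_k\|f_W(y)-A_ky\|^2 .$$

Let $\mathcal B_p$ be the set of tied networks $(Z,Z)$ of width $p$ such that, after a permutation of columns,

$$Z=(Z_1\ \cdots\ Z_M),\qquad Z_k=U_k\Theta_k^{1/2}O_k^\top,\qquad O_k^\top O_k=I_{p_k}. \tag{3}$$

Equivalently, $Z_kZ_k^\top=A_k$. When $V_k=\{0\}$, we also require the columns of $Z_k$ to be nonnegative multiples of $\mu_k$. These are the blocks of [ZLL+25], written with $S_k$ in place of the empirical second moment. If $p>p^\star$, the $O_k$ may be rectangular.

Let $\kappa'=\kappa$ if some $V_k\neq\{0\}$, and $\kappa'=1$ otherwise. Let $\theta_{\min}$ be the smallest kept gain. The margin and constants are

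$$\gamma=m\min\Big\{\frac{|\beta|}{\sqrt{\max_kp_k}},\frac1{8\sqrt{\kappa'}}\Big\},\qquad \delta=e^{-\gamma^2/(4\tau^2)},\qquad \Lambda=1+\frac{\mathcal L_p^\star}\lambda,$$

$$H=\frac1{|\beta|\eta\chi\zeta^2},\qquad K=\frac{2^{13}\Lambda^2H}{\omega\,\theta_{\min}^2},\qquad C=3\Lambda+\frac{2q^2\tau^2}\lambda .$$

**Theorem 3.1 (Block-wise Structure of All Global Minimizers).** *Let the mixture be separated and let $p\ge M$. If $p<p^\star$, assume linearly independent means and (2).*

*(a) We have $|\min\mathcal L-\mathcal L_p^\star|\le\lambda C\delta$, and every network $W$ of width $p$ satisfies*

$$\operatorname{dist}^2(W,\mathcal B_p)+\frac{\mathcal E(W)}\lambda\le K\Big(\frac{\mathcal L(W)-\mathcal L_p^\star}\lambda+2\Lambda\delta\Big). \tag{4}$$

*(b) Let $X$ be any training set, and put $\varrho=C\delta+4\Lambda^2D_X/\lambda$. Every global minimizer of $\mathcal L_X$ has the form*

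$$W_1=Z+R_1,\qquad W_2=Z+R_2,\qquad (Z,Z)\in\mathcal B_p,\qquad \|R_1\|_F^2+\|R_2\|_F^2\le K\varrho .$$

*If $\varrho\le1$, it also satisfies $\mathcal E(W)\le\lambda K\varrho$ and $\mathcal L(W)\le\mathcal L_p^\star+\lambda\varrho$.*

**Remarks.** The proof is in Appendices A.1–A.3.

- **Every noise level is covered.** Assume (S1) and (S2), and multiply the means by $L$. Take $\zeta=\zeta_0/L$ with $\zeta_0$ a large constant. Then (S3) holds for all large $L$, with $KC=O(L^2)$ and $\delta=e^{-cL^2}$ for some $c>0$. At low noise one can take $\zeta=\min(1,\nu/\bar m)$. Then $\chi\ge\Phi(-1)$, so (S3) and the prefactors are polynomial in the parameters.
- **Clusters need not be tight.** Separation involves $\|\Sigma_k\|_{\rm op}$ and not $\operatorname{tr}\Sigma_k$. The relative cluster radius, which must be small in [ZLL+25], may exceed one. The constants do not involve $d$, and they are the same for all $p\ge p^\star$.
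- **Comparison of hypotheses.** For point masses, the covariance conditions are vacuous. For other clusters they are additional to the hypotheses of [ZLL+25], but some such condition is needed there too. Step (1) of their proof bounds $\langle u,\bar x_k\rangle$ by a negative number for every unit vector $u$ in a subspace, which cannot hold for both $u$ and $-u$. For example, take three planar means at $120^\circ$. A neuron that is silent on two of them lies within $30^\circ$ of the third, so no block with two nearly orthogonal columns has the intended activation pattern. Our proofs do not use their theorem.

### 3.1 Case 1: Memorization with Sufficient Weight Decay

Take the mixture to be the empirical distribution, so that $M=n$, $\rho_i=1/n$ and $\Sigma_i=0$. Then $\mathcal B_p$ contains the tied memorizing network of [ZLL+25, Corollary 3.2],

$$W_{\rm mem}=(r_1x_1\ \cdots\ r_nx_n\ \ 0\ \cdots\ 0),\qquad r_i^2=\frac{\|x_i\|^2-n\lambda}{\|x_i\|^4+\sigma^2\|x_i\|^2}.$$

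Its other members arise by permuting neurons and splitting them into parallel copies. Neither operation changes the function or the loss.

**Corollary 3.2 (Global Memorization and Its Threshold).** *Let $x_1,\dots,x_n$ have pairwise cosines at most $\beta<0$. Let $m=\min_i\|x_i\|$, $n\lambda<m^2$ and $p\ge n$.*

*(a) If $\sigma+\sigma^3/(n\lambda)\le|\beta|m/64$, every global minimizer of $\mathcal L_X$ satisfies*

$$\operatorname{dist}^2(W,\mathcal B_p)\le KC\exp\Big(-\frac{m^2\min\{\beta^2,1/64\}}{4\sigma^2}\Big).$$

*(b) Suppose the samples are linearly independent, $d\ge2$ and $p>n$. There is $c>0$, independent of $\sigma$ and $\lambda$, such that the following holds whenever $\sigma\le c$ and $\lambda\le c\sigma^3$. The point $(W_{\rm mem},W_{\rm mem})$ is not a local minimizer, and every global minimizer has distance at least $c\sigma^4$ from $\mathcal B_p$.*

**Remarks.** The proof is in Appendix A.4. At low noise, part (a) adds only a lower bound on $\lambda$ to the hypotheses of [ZLL+25]. Part (b) shows that its order cannot be improved. Below that order, it pays to add a neuron whose kink passes through a training sample.

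### 3.2 Case 2: Generalization without Underparameterization

**Corollary 3.3 (Generalization at Every Width).** *In the setting of Theorem 3.1, let $X$ consist of $n$ independent samples from the mixture. For $t\in(0,1)$, with probability at least $1-t$,*

$$\varrho\le C\delta+\frac{188\,\Lambda^2\big(\sqrt{\mathbb E\|x\|^4}+3\sigma^2\big)}{t\lambda\sqrt n}$$

*simultaneously for all widths covered by the theorem.*

**Remarks.** The proof is in Appendix A.5. Corollary 3.3 of [ZLL+25] assumes $p\ll n$. Here $p$ may be far larger than $n$, and every global minimizer is still close to the population blocks. Weight decay limits the rank of each block, and extra neurons only enlarge the matrices $O_k$.

### 3.3 Case 3: Hybrid Solutions with Duplicated Data

**Corollary 3.4 (Duplicates Are Stored by Every Optimal Network).** *In Corollary 3.3, suppose $\Sigma_1=\dots=\Sigma_r=0$, so that these components produce duplicates. Up to a residual of squared norm $K\varrho$, the first $r$ blocks of every global minimizer consist of nonnegative multiples of $\mu_1,\dots,\mu_r$, respectively. The other blocks are the principal component blocks (3).*

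This follows from Theorem 3.1(b), since $V_1=\dots=V_r=\{0\}$.

## 4 Implications for Correlated Clusters and Neuron Sharing

We now drop (S1)–(S3). Fix linearly independent vectors $\mu_k^0$, at arbitrary angles, and arbitrary covariances $\Sigma_k$. Let $\mu_k=L\mu_k^0$ with $L\to\infty$.

For a tuple $J=(J_1,\dots,J_M)$ of $d\times d$ matrices, let $\|J\|_{\mathcal A}$ be the norm whose unit ball is the convex hull of

$$\mathcal A=\big\{(\pi_k\,aw^\top)_{k\le M}:\ \|a\|=\|w\|=1,\ \ \pi\in\{0,1\}^M,\ \ (2\pi_k-1)\,w^\top u_k\ge0\text{ for all }k\big\}.$$

An atom is one neuron together with the set of clusters on which it is active. Norms of this kind appear in [SEP+21]. Consider the strictly convex program

$$\min_{J:\ J_ku_k=u_k\ \forall k}\ \Psi(J)+2\lambda\|J\|_{\mathcal A},\qquad \Psi(J)=\sum_k\rho_k\big(\|(J_k-I)\Sigma_k^{1/2}\|_F^2+\sigma^2\|J_k\|_F^2\big), \tag{5}$$

and let $J^\star$ be its solution. Below, $[\cdot]_+$ and $\min(\cdot,\lambda)$ act on symmetric matrices through their eigenvalues.

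**Theorem 4.1 (Global Minimizers without Negative Correlation).** *Let $p\ge Md^2+1$. For each $L$, let $W^L$ be a global minimizer of $\mathcal L$, or of $\mathcal L_X$ for training sets with $D_X\to0$.*

*(a) The minimum loss tends to the value of (5), and $\sum_k\rho_k\mathbb E_k\|f_{W^L}(y)-J_k^\star y\|^2\to0$.*

*(b) Suppose $\Sigma_k\mu_\ell=0$ for all $k,\ell$. Then every $J_k^\star$ agrees on $\mathcal U^\perp$ with the block-wise filter $[\Sigma_k-\frac\lambda{\rho_k}I]_+(\Sigma_k+\sigma^2I)^{-1}$ if and only if*

$$\sum_k\min(\rho_k\Sigma_k,\lambda)\preceq\lambda I. \tag{6}$$

*This condition is equivalent to (S2) with $\eta=0$.*

*(c) Suppose in addition that $\Sigma_ke_i=s_{ki}e_i$ for a common orthonormal basis $(e_i)$ of $\mathcal U^\perp$. Whether or not (6) holds,*

$$J_k^\star e_i=\min\Big\{\frac{s_{ki}}{s_{ki}+\sigma^2},\,\vartheta_i\Big\}e_i,$$

*where $\vartheta_i$ is the least $\vartheta\ge0$ with $\sum_k\rho_k[s_{ki}-\vartheta(s_{ki}+\sigma^2)]_+\le\lambda$.*

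**Remarks.** The proof is in Appendix A.6.

- **Overlap of covariances decides optimality.** In (b), the angles between the means play no role. If (6) fails, $\mathcal E(W^L)$ stays bounded away from zero, so the conclusion of Theorem 3.1 fails.
- **Clusters pool their statistics.** If all covariances in (c) equal $\Sigma$, the optimal filter is $[\Sigma-\lambda I]_+(\Sigma+\sigma^2I)^{-1}$. The threshold for learning a direction drops from $\lambda/\rho_k$ to $\lambda$, because one neuron can serve every cluster.

## 5 Related Works

### 5.1 Minimizers of Shallow Denoisers and Autoencoders

The model, the block formula and the three regimes come from [ZLL+25], the closest work. The linear theory goes back to [BH89], and to [KBG+19] with weight decay. Zeno et al. [ZOB+23] find minimum-norm interpolating ReLU denoisers for data on obtuse rays, with biases, a skip connection and bounded noise. Our use of obtuse angles is related to theirs. Shevchenko et al. [SKH+23] characterize optimal nonlinear autoencoders for a single centered Gaussian, and [CZ23] gives high-dimensional asymptotics for DAEs on mixtures.

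### 5.2 Memorization and Generalization with Specific Parameterizations

Wang et al. [WZZ+24] study mixtures on orthogonal subspaces with an architecture that has one expert per component. In Theorem 3.1 this division is a conclusion. Wu and Cao [WC26] follow the training dynamics of a softmax denoiser on one Gaussian.

### 5.3 Convex Duality and Neuron Sharing

Certifying optimality through the correlation of the residual with a single neuron is a known technique [Bac17, HV17, PE20, SEP+21]. We verify such a certificate for noisy mixtures up to exponentially small error, quantify its slack, and combine it with a rank bound for narrow networks. That weight decay encourages neuron sharing is shown in [SPL+24]. Theorem 4.1 computes its effect in this model.

## 6 Discussion

On separated mixtures, the block-wise structure proposed in [ZLL+25] is forced by the objective: every network with nearly optimal loss is close to it. When covariances overlap too much, the optimum instead pools statistics across clusters.

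Several questions remain open. Theorem 3.1 assumes covariances orthogonal to the means. It does not cover $p<M$, linearly dependent means when $p<p^\star$, or local minimizers with suboptimal allocations. Theorem 4.1 is asymptotic and describes the function rather than the weights. We do not claim that our constants or the sampling rate are optimal, and we do not analyze training dynamics.

## A Deferred Proofs

For $w\ne0$, define

$$\tau_k^2=w^\top(\Sigma_k+\sigma^2I)w,\qquad t_k=w^\top\mu_k/\tau_k,\qquad \pi_k=\Phi(t_k).$$

Gaussian integration by parts shows that, on component $k$,

$$[w^\top y]_+=\pi_k\,w^\top y+\tau_k\varphi(t_k)+\text{a term orthogonal in }L^2\text{ to all affine functions of }(x,\epsilon). \tag{7}$$

We use four bounds, valid for all real $t$:

$$|t|\Phi(-|t|)\le\varphi(t),\qquad [t]_+\varphi(t)\le(1+[t]_+^2)\Phi(-t),\qquad \varphi(t)^2\le\Phi(-t), \tag{8}$$

$$\varphi(t)\big([t]_++\varphi(t)\big)\le\min\{1/2,\ e^{-t^2/4}\}. \tag{9}$$

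The first two are the Mills ratio bounds. The third is Cauchy–Schwarz applied to $\varphi(t)=\int_t^\infty s\varphi(s)\,ds$. The last follows from $|t|e^{-t^2/2}\le e^{-1/2}$ and $|t|e^{-t^2/4}\le1$.

### A.1 Splitting the Loss

Let $\bar A_k$ be the matrix $A_k$ obtained by keeping all significant pairs. Let $F$ be the random vector equal to $\bar A_ky$ on component $k$. Define

$$T(w)=\lambda^{-1}\,\mathbb E\big[(x-F)[w^\top y]_+\big],\qquad \Delta(w)=(1+2\delta)\|w\|^2-\|T(w)\|^2 .$$

**Lemma A.1.** *In the setting of Theorem 3.1, every network of width $p$ satisfies*

$$\frac{\mathcal L(W)-\mathcal L_p^\star}\lambda+2\delta\|W_1\|_F^2\ \ge\ \frac\omega{4\lambda}\mathcal E(W)+\sum_j\big(\|a_j-T(w_j)\|^2+\Delta(w_j)\big).$$

*Proof.* **(1) An identity.** Write $f=f_W(y)$. Pointwise,

$$\|f-x\|^2=\|x\|^2-\|F\|^2+\|f-F\|^2-2\langle f,x-F\rangle .$$

Also, $G:=\mathbb EFF^\top=\sum g\,ee^\top$, where the sum runs over all significant pairs of the $S_k$. Taking expectations and completing the square in $a_j$ gives

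$$\mathcal L(W)=\mathbb E\|x\|^2-\operatorname{tr}G+\mathbb E\|f-F\|^2+\lambda\sum_j\big(\|a_j-T(w_j)\|^2+\|w_j\|^2-\|T(w_j)\|^2\big).$$

It therefore suffices to prove

$$\mathbb E\|f-F\|^2\ge\sum_{\text{not kept}}g+\frac\omega4\mathcal E(W). \tag{10}$$

This is immediate when $p\ge p^\star$.

**(2) The rank constraint.** Let $p<p^\star$. Let $P^\star$ be the orthogonal projection onto the span of the kept directions. It has rank $p$ and commutes with $G$, and $P^\star F=A_ky$ on component $k$. Let $P$ be an orthogonal projection of rank $p$ whose range contains that of $W_2$. Put

$$E_{\rm in}=\operatorname{tr}\big(GP^\star(I-P)\big),\qquad E_{\rm out}=\operatorname{tr}\big(G(I-P^\star)P\big).$$

Equality of ranks gives $\operatorname{tr}(P^\star(I-P))=\operatorname{tr}((I-P^\star)P)$. Hence (2) implies $E_{\rm out}\le(1-\omega)E_{\rm in}$. In a common eigenbasis of $G$ and $P^\star$, we compute

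$$\mathbb E\|f-F\|^2=\mathbb E\|f-PF\|^2+\sum_{\text{not kept}}g+E_{\rm in}-E_{\rm out},\qquad \mathbb E\|PF-P^\star F\|^2=E_{\rm in}+E_{\rm out}.$$

Thus $\mathcal E(W)\le2\mathbb E\|f-PF\|^2+4E_{\rm in}$, while $E_{\rm in}-E_{\rm out}\ge\omega E_{\rm in}$. This proves (10). ∎

### A.2 Each Neuron Selects One Cluster

By (S1) and (S2), there is an orthogonal decomposition $\mathbb R^d=\mathcal U\oplus V_1\oplus\dots\oplus V_M\oplus V_0$. Write $w=w_{\mathcal U}+\sum_{k\ge1}v_k+v_0$ accordingly, and put $b_k=w^\top u_k$. Define

$$\hat w^{(k)}=[b_k]_+u_k+v_k,\qquad \tilde w^{(k)}=\frac{\mathbb E_k[w^\top y]_+}{m_k}\,u_k+\pi_kv_k ,$$

with both equal to zero if $w=0$.

**Lemma A.2.** *For a separated mixture and every $w$, there is a label $k$ such that each of*

$$\|w-\hat w^{(k)}\|^2,\qquad \|w-T(w)\|^2,\qquad \|\tilde w^{(k)}-\hat w^{(k)}\|^2+\sum_{\ell\ne k}\|\tilde w^{(\ell)}\|^2$$

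*is at most $7H\Delta(w)$. In particular, $\Delta(w)\ge0$.*

*Proof.* **(0) Idea.** If no kink came near a cluster, negative correlation would give $\|T(w)\|\le\|w\|$. A kink near cluster $k$ adds a term $\xi_ku_k$ to $T(w)$. We show that its effect is either exponentially small or absorbed by the slack in that inequality.

By homogeneity, assume $\|w\|=1$. From $\|\sum_ku_k\|^2\ge0$ we get $M\le2/|\beta|$. Also, $H\ge2$ and $\varepsilon^2\le\beta^2/128$.

**(1) A formula for $T$.** Let $N_k=\rho_k\Sigma_k(I-P_k)/\lambda$. These matrices are positive semidefinite, vanish on $V_0^\perp$, and satisfy $\sum_kN_k\preceq(1-\eta)I$. The definition of the gains gives

$$\rho_k\mathbb E_k[(x-F)y^\top]=\rho_k\big(S_k-\bar A_k(S_k+\sigma^2I)\big)=\lambda(u_ku_k^\top+P_k+N_k),$$

$$\rho_k\mathbb E_k[x-F]=\frac{\lambda\kappa_k}{m_k}u_k,\qquad \kappa_k=\frac{m_k^2}{m_k^2+\sigma^2}\Big(1+\frac{\rho_k\sigma^2}\lambda\Big).$$

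Since $\rho_km_k^2>\lambda$, we have $1\le\kappa_k\le\kappa$. By (7),

$$T(w)=\sum_kc_ku_k+\sum_k\pi_kv_k+\sum_k\pi_kN_kv_0,\qquad c_k=\pi_kb_k+\frac{\kappa_k\tau_k}{m_k}\varphi(t_k). \tag{11}$$

Write $c_k=[b_k]_++\xi_k$. Then $\xi_k=\frac{\tau_k}{m_k}\big(\kappa_k\varphi(t_k)-|t_k|\Phi(-|t_k|)\big)$. By (8) and (9),

$$0\le\xi_k\le\frac{\kappa\tau_k}m\varphi(t_k),\qquad \xi_kc_k\le\frac{\kappa\tau^2}{m^2}\varphi(t_k)\big([t_k]_++\kappa\varphi(t_k)\big)\le\varepsilon^2\min\{\tfrac12,e^{-t_k^2/4}\}. \tag{12}$$

**(2) The slack.** Let $r=w_{\mathcal U}-\sum_k[b_k]_+u_k$ and $c_{-k}=\sum_{\ell\ne k}c_\ell$. By (S1),

$$\|r\|^2\le\|w_{\mathcal U}\|^2-\sum_k[b_k]_+^2,\qquad \Big\|\sum_kc_ku_k\Big\|^2\le\sum_kc_k^2-|\beta|\sum_kc_kc_{-k}.$$

Since $c_k^2-[b_k]_+^2\le2\xi_kc_k$, formula (11) yields

$$\|w\|^2-\|T(w)\|^2\ge Q-2\sum_k\xi_kc_k, \tag{13}$$

where

$$Q=\|r\|^2+|\beta|\sum_kc_kc_{-k}+\sum_k(1-\pi_k)\|v_k\|^2+\eta\|v_0\|^2 .$$

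**(3) Distance to one block.** Suppose $v_\ell\ne0$, so that $\tau_\ell\ge\nu\|v_\ell\|$. If $t_\ell\ge\zeta\bar m/\nu$, then $c_\ell\ge b_\ell\ge\zeta\|v_\ell\|$. Otherwise $1-\pi_\ell\ge\chi$. In all cases,

$$\|v_\ell\|^2\le c_\ell^2/\zeta^2+(1-\pi_\ell)\|v_\ell\|^2/\chi .$$

We have $w-\hat w^{(k)}=r+\sum_{\ell\ne k}([b_\ell]_+u_\ell+v_\ell)+v_0$. Its component in $\mathcal U$ has squared norm at most $2\|r\|^2+2\sum_{\ell\neq k}c_\ell^2$. Hence, for every $k$,

$$\|w-\hat w^{(k)}\|^2\le\frac Q{\eta\chi}+\frac3{\zeta^2}\sum_{\ell\ne k}c_\ell^2 . \tag{14}$$

**(4) Absorbing the kink terms.** We claim that

$$2\sum_k\xi_kc_k\le Q/2+\delta. \tag{15}$$

By (12), the left side is at most $M\varepsilon^2\le2\varepsilon^2/|\beta|$. We may therefore assume $Q<4\varepsilon^2/|\beta|$. Then (S3) gives $Q/(\eta\chi)\le1/16$.

We have $\tau_k^2\le\sigma^2+\tau^2(\|v_k\|^2+\|v_0\|^2)$ and $\varphi(t_k)^2\le1-\pi_k$. It follows that $\tau_k^2\varphi(t_k)^2\le\sigma^2+\tau^2Q/\eta$. By (12) and (S3),

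$$\xi_k\le\frac{\kappa\sigma}m+\frac{2\varepsilon^2}{\sqrt{|\beta|\eta}}\le\frac{|\beta|\zeta}{32}.$$

Each $k$ falls into at least one of three cases.

- If $c_{-k}\ge\zeta/4$, then $2\xi_kc_k\le\frac12|\beta|c_kc_{-k}$.
- If $t_k\ge\gamma/\tau$, then (12) gives $2\xi_kc_k\le2\varepsilon^2\delta\le\delta/M$.
- Suppose $c_{-k}<\zeta/4$ and $t_k<\gamma/\tau$. By (14), $\|w-\hat w^{(k)}\|\le1/2$, so $[b_k]_+^2+\|v_k\|^2\ge1/4$. Since $[b_k]_+\le\gamma/m\le1/8$, we get $\|v_k\|^2\ge1/8$. In particular $V_k\neq\{0\}$, so $\gamma^2\le m^2/(64\kappa)$. By (8) and (12),

$$2\xi_kc_k\le\frac{2\tau^2}{m^2}\Big(\kappa+\frac{\kappa\gamma^2}{\tau^2}+\kappa^2\Big)(1-\pi_k)\le\Big(4\varepsilon^2+\frac1{32}\Big)(1-\pi_k)\le\frac12(1-\pi_k)\|v_k\|^2 .$$

Summing over $k$ proves (15).

**(5) Conclusion.** Write $\Delta=\Delta(w)$. By (13) and (15), $\Delta\ge Q/2+\delta$. Thus $Q\le2\Delta$ and $\sum_k\xi_k^2\le\sum_k\xi_kc_k\le\Delta/2$.

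Choose $k$ maximizing $c_k$. Then $\sum_{\ell\ne k}c_\ell^2\le c_kc_{-k}\le Q/|\beta|$, so (14) gives $\|w-\hat w^{(k)}\|^2\le5H\Delta$.

The component of $w-T(w)$ in $\mathcal U$ is $r-\sum_\ell\xi_\ell u_\ell$. Hence

$$\|w-T(w)\|^2\le2Q/\eta+2\sum_\ell\xi_\ell^2\le5\Delta/\eta\le7H\Delta .$$

Finally, $[b_\ell]_+\le\mathbb E_\ell[w^\top y]_+/m_\ell\le c_\ell$, by Jensen's inequality and (7). The third quantity in the lemma is therefore at most

$$\xi_k^2+(1-\pi_k)\|v_k\|^2+\sum_{\ell\ne k}\big(c_\ell^2+\|v_\ell\|^2\big)\le\frac\Delta2+\frac Q{|\beta|}+\|w-\hat w^{(k)}\|^2\le7H\Delta .\qquad∎$$

### A.3 Proof of Theorem 3.1

We use a variant of a standard Procrustes bound [TBS+16].

**Lemma A.3.** *Let $A\succeq0$ have all positive eigenvalues at least $\theta>0$. Let $\Gamma=BB^\top$ satisfy $\operatorname{rank}\Gamma\le\operatorname{rank}A$ and $\|\Gamma-A\|_F\le\theta/2$. Then some $Z$ of the same size as $B$ satisfies $ZZ^\top=A$ and $\|B-Z\|_F^2\le\frac2\theta\|\Gamma-A\|_F^2$. If $A$ and $\Gamma$ have the same one-dimensional range, $Z$ can be taken to be a positive multiple of $B$.*

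*Proof.* Let $P$ project onto the range of $A$. By Weyl's inequality and the rank bound, the positive eigenvalues of $\Gamma$ are at least $\theta/2$. Thus $\Gamma\preceq\frac2\theta\Gamma^2$, which gives

$$\|(I-P)B\|_F^2\le\tfrac2\theta\|(I-P)(\Gamma-A)\|_F^2 .$$

The matrix $\Gamma'=P\Gamma P$ is invertible on the range of $A$. Set $Z=A^{1/2}\Gamma'^{-1/2}PB$. Then $ZZ^\top=A$ and

$$\|PB-Z\|_F=\|\Gamma'^{1/2}-A^{1/2}\|_F\le\theta^{-1/2}\|\Gamma'-A\|_F\le\theta^{-1/2}\|P(\Gamma-A)\|_F .$$

For the first inequality, expand in the two eigenbases and use $|\sqrt s-\sqrt t|\le|s-t|/\sqrt\theta$ for $t\ge\theta$. Adding the two squared bounds finishes the proof. ∎

*Proof of Theorem 3.1.* **(1) A nearly optimal block-wise network.** Summing over eigendirections gives

$$\mathcal L_p^\star=\sum_k\rho_k\mathbb E_k\|A_ky-x\|^2+2\lambda\sum_k\operatorname{tr}A_k .$$

In particular, every point of $\mathcal B_p$ has squared norm at most $\Lambda-1$.

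Following [ZLL+25], take each $O_k$ square with first column $\mathbf 1/\sqrt{p_k}$. Pad with zero neurons, and call the result $W^\circ\in\mathcal B_p$. A nonzero column $w$ of block $k$ has $\|w\|\le1$. Its component in $\mathcal U$ is $bu_k$ with $b\ge\|w\|/\sqrt{p_k}$, because the mean direction has the largest gain. So $w^\top y$ has mean at least $\gamma\|w\|$ on component $k$, and at most $-\gamma\|w\|$ on the others. Its standard deviation is at most $\tau\|w\|$.

For $t\ge0$, we have $\int_t^\infty(s-t)^2\varphi(s)\,ds\le e^{-t^2/2}$. Each neuron therefore differs from its linear or zero counterpart by at most $\tau\delta$ in $L^2$. It follows that

$$\sqrt{\mathcal E(W^\circ)}\le q\tau\delta,\qquad \mathcal L(W^\circ)\le\mathcal L_p^\star+2\sqrt{\mathcal L_p^\star}\,q\tau\delta+(q\tau\delta)^2\le\mathcal L_p^\star+\lambda(C-2\Lambda)\delta. \tag{16}$$

**(2) Large excess loss.** Let $z_0=(\mathcal L(W)-\mathcal L_p^\star)/\lambda$, so that $\|W\|^2\le\Lambda-1+z_0$. If $z_0>1$, then $\|W\|^2\le\Lambda z_0$ and $\|W-W^\circ\|^2\le4\Lambda z_0$. Lemmas A.1 and A.2 give $\mathcal E(W)/\lambda\le12\Lambda z_0/\omega$. Together these imply (4).

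From now on assume $z_0\le1$, so that $\|W\|^2\le\Lambda$. Put $z=z_0+2\Lambda\delta$. Lemma A.1 gives

$$\frac\omega{4\lambda}\mathcal E(W)+\sum_j\big(\|a_j-T(w_j)\|^2+\Delta(w_j)\big)\le z, \tag{17}$$

and all terms on the left are nonnegative.

**(3) Rounding the neurons.** Give neuron $j$ the label $k(j)$ from Lemma A.2. Let $\hat W$ have columns $\hat w_j^{(k(j))}$, so that $\|\hat W\|_F^2\le\Lambda$. By (17) and Lemma A.2,

$$\|W_1-\hat W\|_F^2\le7Hz,\qquad \|W_2-\hat W\|_F^2\le3(1+14H)z\le45Hz .$$

Let $\hat W_k$ be $\hat W$ with the columns of other labels set to zero. Let $\tilde W_k$ have columns $\tilde w_j^{(k)}$. The same lemma gives $\sum_k\|\tilde W_k-\hat W_k\|_F^2\le7Hz$.

**(4) Gram matrices of the blocks.** Put $Y_k=W_2\tilde W_k^\top$ and $\Gamma_k=\hat W_k\hat W_k^\top$. By (7), the best affine approximation to $f_W$ on component $k$ has mean $m_kY_ku_k$, and its linear part agrees with $Y_k$ on $V_k$. Both $Y_k$ and $A_k$ vanish on the orthogonal complement of $\mathbb Ru_k\oplus V_k$. Moreover, $m_k^2$ and the eigenvalues of $\Sigma_k$ on $V_k$ exceed $\lambda/\rho_k$. Bessel's inequality therefore gives

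$$\sum_k\|Y_k-A_k\|_F^2\le\mathcal E(W)/\lambda\le4z/\omega .$$

Since $Y_k-\Gamma_k=W_2(\tilde W_k-\hat W_k)^\top+(W_2-\hat W)\hat W_k^\top$, step (3) gives $\sum_k\|Y_k-\Gamma_k\|_F^2\le104\Lambda Hz$. Hence

$$\sum_k\|\Gamma_k-A_k\|_F^2\le2^8\Lambda Hz/\omega . \tag{18}$$

**(5) Recovering the weights.** If the right side of (18) exceeds $\theta_{\min}^2/4$, then $\|W-W^\circ\|^2\le4\Lambda\le Kz/2$.

Otherwise, Weyl's inequality gives $\operatorname{rank}\Gamma_k\ge p_k$ for every $k$. Equality holds in both ranges of $p$. For $p\ge p^\star$, the range of $\Gamma_k$ lies in $\mathbb Ru_k\oplus V_k$, which has dimension $p_k$. For $p<p^\star$, the ranks sum to at most $p=\sum_kp_k$.

Apply Lemma A.3 to the columns of each label. This gives $(Z,Z)\in\mathcal B_p$ with $\|\hat W-Z\|_F^2\le2^9\Lambda Hz/(\omega\theta_{\min})$. Then

$$\|W-(Z,Z)\|^2\le104Hz+4\|\hat W-Z\|_F^2\le Kz/2 .$$

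Also, $\mathcal E(W)/\lambda\le4z/\omega\le Kz/2$. This proves (4). The bound on $\min\mathcal L$ follows from (4) and (16).

**(6) The empirical loss.** Let $W$ minimize $\mathcal L_X$. By (1) and (16),

$$\lambda\|W\|^2\le\mathcal L_X(W)\le\mathcal L_X(W^\circ)\le\mathcal L_p^\star+\lambda(C-2\Lambda)\delta+\Lambda^2D_X\le\lambda(\Lambda-1+\varrho).$$

If $\varrho>1$, then $\|W-W^\circ\|^2\le4\Lambda\varrho\le K\varrho$. If $\varrho\le1$, then $\|W\|^2\le\Lambda$, and a second use of (1) gives $\mathcal L(W)\le\mathcal L_p^\star+\lambda(\varrho-2\Lambda\delta)$. Now (4) proves (b). ∎

### A.4 Proof of Corollary 3.2

**(1) Sufficiency.** Here $\tau=\sigma$, $\nu=\infty$, $\kappa=1+\sigma^2/(n\lambda)$, $p^\star=n$ and $D_X=0$. Take $\eta=\zeta=1$, so that $\chi=1/2$. The hypothesis says $\varepsilon\le|\beta|/64$, which implies (S3). Apply Theorem 3.1(b), with $\gamma=m\min\{|\beta|,1/8\}$.

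**(2) Sharpness.** For point masses, neither (11) nor (16) uses (S3), and $W^\circ=(W_{\rm mem},W_{\rm mem})$. Choose a unit vector $w$ with $w^\top x_1=0$ and $w^\top x_i\le0$ for all $i$. Then $\mathbb E[w^\top y]_+^2\le\sigma^2$. For $\sigma\le m$, formula (11) gives $\lambda c_1\ge\varphi(0)\sigma^3/(2nm_1)$. By linear independence, $\lambda\|T(w)\|\ge c_0\sigma^3$ for some $c_0>0$ depending only on the data.

Let $a=T(w)/\|T(w)\|$, and replace a zero neuron of $W^\circ$ by $(\sqrt t\,a,\sqrt t\,w)$. By (16) and Cauchy–Schwarz, the change in the loss is at most

$$t^2\sigma^2-2t\big(c_0\sigma^3-n\sigma^2\delta-\lambda\big).$$

For $\lambda\le c_0\sigma^3/4$ and small $\sigma$, this is at most $t^2\sigma^2-tc_0\sigma^3$. It is negative for all small $t>0$, so $W^\circ$ is not a local minimizer. Taking $t=c_0\sigma/2$ lowers the loss by at least $c_0^2\sigma^4/4$.

The loss is constant on $\mathcal B_p$. It is Lipschitz on a fixed ball containing the unit neighborhood of $\mathcal B_p$, uniformly for $\sigma,\lambda\le1$. The lower bound on the distance follows. ∎

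### A.5 Proof of Corollary 3.3

**(1) Removing the dimension of the noise.** Let $\tilde y=(x,\sigma\epsilon')\in\mathbb R^{d+2}$ with $\epsilon'\sim\mathcal N(0,I_2)$, and extend each sample $x_i$ independently in this way. Let $\Xi$ be the largest absolute deviation of the empirical mean of $[v^\top\tilde y]_+[v'^\top\tilde y]_+$ from its expectation, over $\|v\|,\|v'\|\le1$.

For unit vectors $w,w'$, the pair $(w^\top\epsilon,w'^\top\epsilon)$ has the law of $(o^\top\epsilon',o'^\top\epsilon')$ for some unit vectors $o,o'\in\mathbb R^2$. Also, $a^\top x=[a^\top x]_+-[-a^\top x]_+$. Jensen's inequality therefore gives

$$\mathbb ED_X\le\sqrt{\mathbb E\|x\|^4/n}+2\sqrt2\,\mathbb E\Xi .$$

**(2) Contraction.** Maurer's inequality [Mau16] concerns $B$-Lipschitz functions $h_i:\mathbb R^2\to\mathbb R$ and a class of $\mathbb R^2$-valued maps $\psi$. For independent uniform signs $\varsigma_i,\varsigma_{il}$, it states that

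$$\mathbb E\sup_\psi\sum_i\varsigma_ih_i(\psi(\tilde y_i))\le\sqrt2B\;\mathbb E\sup_\psi\sum_{i,l}\varsigma_{il}\psi_l(\tilde y_i).$$

Take $\psi(\tilde y)=\|\tilde y\|(v^\top\tilde y,v'^\top\tilde y)$ and $h_i(s,t)=\|\tilde y_i\|^2\operatorname{cl}(s/\|\tilde y_i\|^2)\operatorname{cl}(t/\|\tilde y_i\|^2)$, where $\operatorname{cl}$ clips to $[0,1]$. Then $B=\sqrt2$, and the right side is at most $4(\sum_i\|\tilde y_i\|^4)^{1/2}$.

Symmetrizing each of the two one-sided deviations gives $\mathbb E\Xi\le16\sqrt{\mathbb E\|\tilde y\|^4/n}$. Hence

$$\mathbb ED_X\le47\big(\sqrt{\mathbb E\|x\|^4}+3\sigma^2\big)/\sqrt n .$$

Markov's inequality completes the proof, since $D_X$ does not depend on $p$. ∎

### A.6 Proof of Theorem 4.1

The set $\mathcal A$ is compact and symmetric. By linear independence, an open set of vectors $w$ is positive on $u_k$ and negative on all other means. So $\mathcal A$ spans the space of tuples, and $\|\cdot\|_{\mathcal A}$ is a norm. Let $\mathcal P$ be the value of (5).

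**(1) Upper bound.** By Carathéodory's theorem, $J_k^\star=\sum_{j\le Md^2+1}\pi_{jk}a_jw_j^\top$. Here $\pi_{jk}\in\{0,1\}$, $(2\pi_{jk}-1)w_j^\top u_k\ge0$, $\|a_j\|=\|w_j\|$ and $\sum_j\|w_j\|^2=\|J^\star\|_{\mathcal A}$.

Choose $o_j$ with $o_j^\top\mu_k^0=2\pi_{jk}-1$ for all $k$. Put $w_j^L=w_j+L^{-1/2}o_j$ and $J_k^L=\sum_j\pi_{jk}a_j(w_j^L)^\top$. Then $J_k^Lu_k\to u_k$. By linear independence, for large $L$ there are matrices $E_L\to I$ with $E_LJ_k^Lu_k=u_k$ for all $k$.

Use the neurons $(E_La_j,w_j^L)$. Each pre-activation has bounded variance, and its mean has the prescribed sign and magnitude at least $\sqrt L$. On component $k$, the network therefore equals $E_LJ_k^Ly+o(1)$ in $L^2$. Since $E_LJ_k^L\mu_k=\mu_k$, its loss tends to $\mathcal P$.

By (1), both kinds of minimizer in the theorem consequently satisfy $\|W^L\|=O(1)$ and $\mathcal L(W^L)\le\mathcal P+o(1)$.

**(2) Lower bound.** Now let $a_j,w_j$ be the columns of $W^L$. Put $f=f_{W^L}$ and $\bar J_k=\sum_j\pi_k(w_j)a_jw_j^\top$, where $\pi_k(w)=\Phi(t_k)$. By (7), on component $k$ we have $f=\mathbb E_kf+\bar J_k(y-\mu_k)+f_k^\perp$, with $f_k^\perp$ orthogonal to affine functions. Thus

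$$\mathcal L(W^L)=\Psi(\bar J)+\lambda\|W^L\|^2+\sum_k\rho_k\big(\|\mathbb E_kf-\mu_k\|^2+\mathbb E_k\|f_k^\perp\|^2\big). \tag{19}$$

Also by (7), $\|\mathbb E_kf-\bar J_k\mu_k\|\le\tau\|W^L\|^2=O(1)$. Since (19) is bounded, $\bar J_ku_k\to u_k$.

We claim that $\|(\pi_k(w)aw^\top)_k\|_{\mathcal A}\le1+o(1)$, uniformly over unit vectors $a,w$. Along any sequence with $L\to\infty$, pass to a subsequence on which $a$, $w$ and all $\pi_k(w)$ converge. In the limit, $\pi_k=1$ if $w^\top u_k>0$, and $\pi_k=0$ if $w^\top u_k<0$. The remaining $\pi_k$ lie in $[0,1]$. The limiting tuple is therefore a convex combination of atoms, which proves the claim.

It follows that $2\|\bar J\|_{\mathcal A}\le\|W^L\|^2+o(1)$. By (19), every limit point of the bounded family $\bar J$ is feasible for (5), with objective at most $\mathcal P$. Hence $\bar J\to J^\star$, the loss tends to $\mathcal P$, and the last sum in (19) tends to zero. Finally,

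$$f-J_k^\star y=(\mathbb E_kf-\mu_k)+(\bar J_k-J_k^\star)(y-\mu_k)+f_k^\perp,$$

which proves (a).

**(3) Decoupling.** Assume $\Sigma_k\mu_\ell=0$ for all $k,\ell$, and let $P$ project onto $\mathcal U^\perp$. For feasible $J$, put $J_k'=PJ_kP$ and $J_k''=(I-P)J_k(I-P)$. Then $J'+J''$ is feasible, and

$$\Psi(J)\ge\Psi(J'+J'')=\Psi(J')+\sigma^2\sum_k\rho_k\|J_k''\|_F^2 .$$

Both compressions map atoms to nonnegative multiples of atoms. The two multiples sum to at most one, because $\|Pa\|\|Pw\|+\|(I-P)a\|\|(I-P)w\|\le1$. So $\|J\|_{\mathcal A}\ge\|J'\|_{\mathcal A}+\|J''\|_{\mathcal A}$, with equality when $J=J'+J''$.

By uniqueness, $J^\star$ has this block diagonal form. Its part on $\mathcal U^\perp$ minimizes $\Psi+2\lambda\|\cdot\|_{\mathcal A}$ over all tuples supported on $\mathcal U^\perp$.

**(4) Optimality conditions.** For $w\perp\mathcal U$, all patterns $\pi$ are admissible. The subgradient condition thus says that $J'$ is this minimizer if and only if the matrices $B_k=\frac{\rho_k}\lambda\big(\Sigma_k-J_k'(\Sigma_k+\sigma^2I)\big)$ satisfy

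$$\max_{\pi\in\{0,1\}^M}\Big\|\sum_k\pi_kB_k\Big\|_{\rm op}\le1,\qquad \sum_k\langle B_k,J_k'\rangle\ge\|J'\|_{\mathcal A}. \tag{20}$$

For the block-wise filters, $B_k=\min(\rho_k\Sigma_k,\lambda)/\lambda\succeq0$. The first condition in (20) is then (6). The second always holds, since $\sum_k\langle B_k,J_k'\rangle=\sum_k\operatorname{tr}J_k'\ge\|J'\|_{\mathcal A}$.

With $N_k=\rho_k\Sigma_k(I-P_k)/\lambda$, we have $B_k=P_k+N_k$. Testing (6) on $v\in V_k$ forces $B_\ell v=0$, and hence $\Sigma_\ell v=0$, for $\ell\ne k$. Given this orthogonality, (6) reduces to $\sum_kN_k\preceq I$. This proves (b).

For the filters in (c), $\lambda B_ke_i=\rho_k[s_{ki}-\vartheta_i(s_{ki}+\sigma^2)]_+e_i$. Thus $B_k\succeq0$ and $\sum_kB_k\preceq I$, with equality along $e_i$ whenever $\vartheta_i>0$. Also, $J_k'e_i=\vartheta_ie_i$ whenever $B_ke_i\neq0$. Hence $\sum_k\langle B_k,J_k'\rangle=\sum_i\vartheta_i$.

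The vector of gains along $e_i$ lies in $[0,\vartheta_i]^M=\vartheta_i\operatorname{conv}\{0,1\}^M$, so $\|J'\|_{\mathcal A}\le\sum_i\vartheta_i$. Both conditions in (20) hold, which proves (c). ∎
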